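# Below the Square-Root Barrier: Sparse Linear Regression with Robust Shuffled Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds suggest that sparse estimation under robust shuffled differential privacy (SDP) needs about $\sqrt d$ users in dimension $d$, unless each user can nearly find the support alone. We show that the Gaussian sparse linear model has two further thresholds, at $d^{1/3}$ and $d^{1/4}$, and we determine its minimax error below $\sqrt d$. Let $n$ users hold $m\ge1$ samples each, with $n\epsilon=d^{a+o(1)}$ and sparsity $k\le(n\epsilon)^{2-\Omega(1)}$. The minimax squared error has order $\min\{1,k\Psi/m\}$, where $\Psi=\log d$ for $a<1/4$, $\Psi=1$ for $1/4<a<1/3$, and $\Psi=1/\log d$ for $1/3<a<1/2$. In the first range we also find the exact constant when $k=d^{o(1)}$ and $m\gg k\log d$. With one sample per user and coefficients of small constant size, $d^{1/3+o(1)}/\epsilon$ users are necessary and sufficient to recover the support. The lower bounds allow any number of rounds and messages. The matching protocols recover the support in one round, and stay private when any fixed fraction of the users misbehaves.

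## 1 Introduction

The shuffled model of differential privacy replaces a trusted curator by an anonymous channel (Cheu et al., 2019; Erlingsson et al., 2019). A protocol is *robust* if it stays private when only a constant fraction of the users is honest. Robust protocols compute sums almost as accurately as a curator. Finding one relevant coordinate among $d$ is much harder for them: Cheu and Ullman (2021) proved that it takes $\Omega(\sqrt d)$ users, while a curator needs $O(\log d)$.

Zhang et al. (2026) asked where sparse linear regression falls. They proved an error lower bound $\Omega(\sqrt{dk}/(n\epsilon))$ for non-interactive protocols. They also gave a two-round protocol, U2R, that attains the central rate when users hold many samples. Let $\rho$ be the smallest magnitude of a nonzero coefficient, and call $\mu=\rho\sqrt m$ the *local signal strength*. U2R requires $\mu^2\gtrsim k\log d$, at which point a single user can already recover the support.

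These results leave open the case in which collaboration matters most: no user can solve the problem alone, and there are fewer than $\sqrt d$ users. The existing lower bounds do not reach it. They mix the data law with a null law, and the mixture is no longer a Gaussian linear model. Zhang et al. point out this obstacle for user-level data, and their user-level bound assumes $n^{3/2}\epsilon^2\gtrsim dk$. How many users does robust shuffling actually need at a given local signal strength?

**Table 1.** The value of $n\epsilon$ needed for support recovery under robust SDP, up to factors $d^{o(1)}$, for $k=d^{o(1)}$. Every row but the first is tight. The last three rows assume $m\gg k\log d$.

| Local signal $\mu^2=m\rho^2$ | Threshold for $n\epsilon$ | Attained in one round by |
|---|---|---|
| $o(1/\log d)$ | at least $d^{1/2}$ | – |
| $\omega(1/\log d)$, up to a small constant | $d^{1/3}$ | locked veto, pair mode |
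| $\omega(1)$ and $o(\log d)$ | $d^{1/4}$ | locked veto, list mode |
| $2r\log d$, $0<r\le 9/25$ | $d^{(1-r)/4}$ | locked veto, list mode |
| $2r\log d$, $9/25\le r<1$ | $d^{(1-\sqrt r)^2}$ | voting |
| at least $2\log d$ | $d^{o(1)}$ | voting |

We answer this question for isotropic Gaussian designs. There are three contributions.

- We prove lower bounds with exponents $1/4$ and $1/3$ that hold for any number of rounds (Theorem 1). The proof hides the true coordinate among decoys that the protocol cannot detect.
- We give a non-interactive protocol, the *locked veto*, that matches these bounds (Theorem 2). Above the thresholds of Table 1, one more round gives the central rate $\widetilde O(\sqrt{k/(nm)}+k/(n\sqrt m\epsilon))$ (Theorem 3).
- We deduce the minimax error with no condition on the smallest coefficient (Corollary 1). We also show that pan-private algorithms need $d^{1/2-o(1)}$ users whenever $\mu^2=o(\log d)$ (Appendix D).

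## 2 Related Work

In the central model, sparse regression depends on $d$ only logarithmically (Cai et al., 2021; Gu and Cai, 2026). In the local model the dependence is polynomial (Zhu et al., 2024), and it disappears once users hold enough samples to screen coordinates themselves (Kent et al., 2024; Ma et al., 2024).

Lower bounds for robust shuffling usually pass through pan-privacy (Balcer et al., 2021; Cheu and Ullman, 2021; Zhang et al., 2026). Our upper bounds are consistent with them, because their hard families are closed under mixing with the null law and ours is not. Asi et al. (2026) prove a $\sqrt d$ lower bound for a noiseless Boolean selection problem, for algorithms that compose Gaussian-noised sums. Appendix D shows that the threshold for finding the hidden coordinate in that problem under robust SDP is $d^{1/3}$.

Some protection against collusion is necessary for any such lower bound. Without it, one shuffle simulates a curator (Bitansky et al., 2025). With an honest majority, two rounds do (Beimel et al., 2020).

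Our protocol builds on the additive encodings of OR and of capped sums by Halevi et al. (2023), on negative binomial noise (Ghazi et al., 2020), and on propose-test-release (Dwork and Lei, 2009). As in the sparse vector technique, it pays mainly for rare outcomes. Our lower bound uses the one-user estimate of Cheu and Ullman (2021), a quantitative partition argument in the style of Chor and Kushilevitz (1991), and fingerprinting (Tardos, 2008; Bun et al., 2014). Beimel et al. (2020) earlier applied fingerprinting against coalitions in one-round shuffling.

## 3 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$ and let $\bar\Phi$ be the standard normal upper tail. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value, so $d_{TV}(P,Q)=\frac12\|P-Q\|$. Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$.

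Set $N=n\epsilon$ and $L=\lceil C_0\log(dm/\delta)\rceil$, where $C_0$ is a large constant. The notation $\widetilde O$ hides powers of $L$. Constants may depend on the fixed numbers $a,\gamma,c_0$ below.

### 3.1 Differential Privacy

**Definition 1 (Shuffled protocol).** Each user has a record, private coins, and access to public coins $W$. There are finitely many rounds. In each round, every user sends a finite multiset of messages from a countable set, and the shuffler publishes the union. Messages may depend on everything published earlier. The *transcript* $\Pi$ consists of $W$ and the published multisets, and the output is a function of $\Pi$. Records and coins take values in standard Borel spaces.

**Definition 2 (Robust SDP).** For $H\subseteq[n]$, let $V^H$ consist of $\Pi$ and the records and coins of all users outside $H$. A protocol is *$(\epsilon,\delta,\gamma)$-robust* if, whenever $|H|\ge\gamma n$, the laws of $V^H$ on two datasets that differ in the record of one user of $H$ are $(\epsilon,\delta)$-close.

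For one round this is the notion of Balcer et al. (2021) used by Zhang et al., and it protects against arbitrary behavior outside $H$. For several rounds it is the semi-honest notion of Beimel et al. (2020). Lower bounds for it therefore also cover protocols that resist malicious users. Privacy is required on all datasets.

### 3.2 Problem Setup

**Assumption 1 (Gaussian sparse linear model).** The record of user $i$ is $(X_i,y_i)\in\mathbb R^{m\times d}\times\mathbb R^m$, with $y_i=X_i\theta+\zeta_i$. All entries of all $X_i$ and $\zeta_i$ are independent standard normals. The parameter satisfies $\|\theta\|_0\le k$ and $\|\theta\|_2\le1$.

**Assumption 2 (High-dimensional regime).** The numbers $a\in(0,1/2)$, $\gamma\in(0,1/10)$ and $c_0\in(0,1)$ are fixed. As $d\to\infty$,
$$N=d^{a+o(1)},\quad \epsilon\le1,\quad n\le d,\quad 1\le k\le N^{2-c_0},\quad \delta=o(1/n),\quad \log(m/\delta)=d^{o(1)}.$$

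A smaller $\gamma$ is a stronger guarantee, so our upper bounds hold for every constant honest fraction. The condition on $k$ says that the central privacy term $k/(N\sqrt m)$ is polynomially smaller than $\sqrt{k/m}$. For $a<1/4$, define
$$r^*(a)=\min\{1-4a,\ (1-\sqrt a)^2\}.$$

## 4 Understanding the Limitations of Interactive SDP

The following theorem gives three conditions under which no protocol does asymptotically better than reporting zero.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\theta=\rho\mathbf 1_S$, where $S$ is a uniform $k$-subset of $[d]$ and $k\rho^2\le1$, and put $\mu^2=m\rho^2$. For a small absolute constant $c>0$, suppose that one of the following holds:*

1. *$a<1/4$ and $\mu^2\le2r\log d$ for a fixed $r\in(0,r^*(a))$;*
2. *$a<1/3$ and $\mu^2\le c$;*
3. *$\mu^2\le c/\log d$.*

*Take any $(\epsilon,\delta,\gamma)$-robust protocol, with any number of rounds. If it outputs a set $\hat S$ of size $O(k)$, then $\mathbb E|\hat S\cap S|=o(k)$. If it outputs an estimate $\hat\theta$, then $\|\hat\theta-\theta\|_2^2\ge(1-o(1))k\rho^2$ with probability $1-o(1)$.*

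We reduce the theorem to a selection problem.

**Definition 3 (Hard distribution).** An index $v$ is uniform on $[D]$. Given $v$, the records are independent, and each consists of $D$ independent columns. Every column has law $\nu$, except that column $v$ of user $i$ has density $\Lambda_i$ with respect to $\nu$. A *core* for user $i$ is a probability density $q_i\le\frac32\Lambda_i$. We put $\bar\Lambda_\alpha=\frac1n\sum_i\|\Lambda_i\|_{L_\alpha(\nu)}$.

**Proposition 1.** *Let $D\ge8$, $\epsilon\le1$ and $\gamma<1/10$. Let an $(\epsilon,\delta,\gamma)$-robust protocol output a set $\hat S$ of at most $\ell$ indices. Suppose that at least $0.9n$ users have a core satisfying the same one of the conditions below. Then $\mathbb P(v\in\hat S)\le C(\mathcal E+n\delta+e^{-n/C})$, where:*

- *(a) if $q_i\le M\le D$, then $\mathcal E=\ell/D+N(M/D)^{1/4}+N\bar\Lambda_\alpha D^{1/\alpha-1}$, for any $\alpha\in[1,2]$;*
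- *(b) if $q_i\le2$, then $\mathcal E=\ell D^{-2/3}+N\bar\Lambda_2D^{-1/3}$;*
- *(c) if $\|q_i-1\|_{L_1(\nu)}\le\tau$, then $\mathcal E=\ell/D+n\tau+N\bar\Lambda_2D^{-1/2}$.*

Case (c) is the familiar one, in which many users may be regarded as holding null data. In cases (a) and (b) there may be no such users. We instead give some users about $K$ *decoy* columns that resemble column $v$. For bounded $M$, the protocol cannot detect the decoys while $K\ll D/N^2$. In case (b), decoys of opposite signs cancel to first order, and the limit rises to $K\ll D/N$. Once the decoys are present, singling out $v$ takes $N\gtrsim\sqrt K$. This gives $D^{1/4}$ and $D^{1/3}$. The proofs are in Appendix B.

## 5 Overcoming the Square-Root Barrier

### 5.1 Upper Bound

Our users vote *against* coordinates. User $i$ holds a vector $b_i\in\{0,1\}^d$, where $b_{ij}=1$ means that the user's data speak against coordinate $j$. A secure sum can reveal which coordinates escape a small random sample of these vetoes, and nothing else. If only $K$ coordinates are likely to escape the honest users, this release is private once $N\gg\sqrt K$.

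On worst-case data, however, $K$ can equal $d$. We therefore put the vetoes behind locks. Each user places a nonnegative load on each lock, and a lock whose load reaches a threshold makes the vetoes unreadable. Dishonest users cannot remove the load placed by honest users.

**Algorithm 1 (Locked Veto).**

1. **Public coins:** draw a uniform subset $U\subseteq[d]$ of size $J$.
2. **Vetoes:** each coordinate has $R$ slots. User $i$ vetoes each slot of coordinate $j$ independently with probability $1-\exp(-wb_{ij}-1/(\gamma n))$.
3. **Loads:** user $i$ computes noisy loads from $(b_{ij})_{j\in U}$. It uses single coordinates in *list mode* and products of two coordinates in *pair mode*.
4. **Upload:** user $i$ splits its vetoes among the locks and submits them to one secure sum.
5. **Aggregator:** if all locks open, output the set $\hat S$ of coordinates with an unvetoed slot. Otherwise output $\emptyset$.

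Appendix A gives the details.

**Proposition 2.** *Let Assumption 2 hold. Fix $\xi\in(0,c_0a)$ and put $\eta=\gamma\xi/12$. Consider either mode:*

- ***List mode:** $\kappa=1$, and every $b_i$ has at most $\ell\le N^4d^{-3\xi}$ zeros.*
- ***Pair mode:** $\kappa\in[2,d^\eta]$ is an integer, and $N^3\ge d^{1+3\xi}$.*

*For large $d$, Algorithm 1 is $(\epsilon/4,\delta/4,\gamma)$-robust.*

*Suppose also that the $b_i$ are i.i.d., and that the following holds outside a set $S$ of size at most $k$. In list mode, $\mathbb P(b_{ij}=0)\le\gamma/16$. In pair mode, the entries $b_{ij}$ are pairwise independent $\mathrm{Bernoulli}(1/\kappa)$ variables. Then, with probability $1-o(1)$,*
$$\{j:\mathbb P(b_{ij}=1)\le\eta/\kappa\}\subseteq\hat S\subseteq S.$$

To notice $K$ unusual coordinates, the set $U$ must have size $J\approx d/K$. Privatizing its counts costs $N\gtrsim\sqrt J$, and privatizing its pair counts costs $N\gtrsim J$. Together with $N\gtrsim\sqrt K$, these give the exponents of Section 4.

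**Theorem 2.** *Let Assumptions 1 and 2 hold, let $C$ be a large constant, and suppose that one of the following holds:*

1. *$a>1/3$ and $\mu^2=C/\log d$;*
2. *$a>1/4$ and $\mu^2=C$;*
3. *$\mu^2=C\log d$;*
4. *$a<1/4$, $k=d^{o(1)}$, $m/(k\log d)\to\infty$, and $\mu^2=2r\log d$ for a fixed $r>r^*(a)$.*

*Then there is a non-interactive $(\epsilon/2,\delta/2,\gamma)$-robust protocol whose output satisfies*
$$\{j:m\theta_j^2\ge\mu^2\}\subseteq\hat S\subseteq\mathrm{supp}(\theta)$$
*with probability $1-o(1)$, uniformly in $\theta$.*

**Theorem 3.** *In each case of Theorem 2, a two-round $(\epsilon,\delta,\gamma)$-robust protocol satisfies, with probability $1-o(1)$,*
$$\|\hat\theta-\theta\|_2^2\le\sum_{j:\,m\theta_j^2<\mu^2}\theta_j^2+\widetilde O\Big(\frac k{nm}+\frac{k^2}{n^2m\epsilon^2}\Big).$$

If every nonzero coefficient has magnitude at least $\mu/\sqrt m$, the sum vanishes and we obtain the rate of U2R. When $a>1/3$, this takes only $m\gtrsim1/(\rho^2\log d)$ samples per user. U2R asks for $m\gtrsim k\log d/\rho^2$, though it allows more general designs.

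### 5.2 Minimax Rates

**Corollary 1.** *Let Assumptions 1 and 2 hold with $a\notin\{1/4,1/3\}$, and set*
$$\mathcal R=\min\Big\{1,\frac{k\Psi}m\Big\},\qquad \Psi=\begin{cases}\log d,&0<a<1/4,\\ 1,&1/4<a<1/3,\\ 1/\log d,&1/3<a<1/2.\end{cases}$$
*Some robust protocol has $\|\hat\theta-\theta\|_2^2=O(\mathcal R)$ with probability $1-o(1)$ for every $\theta$. Every robust protocol has $\|\hat\theta-\theta\|_2^2=\Omega(\mathcal R)$ with probability $1-o(1)$ for some $\theta$.*

*If $a<1/4$, $k=d^{o(1)}$ and $m/(k\log d)\to\infty$, both bounds hold with the value*
$$(2r^*(a)+o(1))\,\frac{k\log d}{m}.$$

*Proof.* For the lower bounds, apply Theorem 1 with $\rho^2=\min\{1/k,\mu^2/m\}$. For the upper bounds, use Theorem 3 or the zero estimator. The first term in Theorem 3 is at most $k\mu^2/m$, and the second is $d^{-\Omega(1)}k/m$. For the last claim, let $r$ tend to $r^*(a)$ from either side. ∎

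Thus, below $d^{1/4}$, polynomially many users improve on a single non-private user by only a constant factor. For $a\le4/25$ the factor is $(1-\sqrt a)^2$, which is a branch of the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). For $4/25<a<1/4$, the locked veto gives the smaller factor $1-4a$.

## 6 Conclusion

We determined the minimax error of Gaussian sparse regression under robust SDP with fewer than $\sqrt d$ users. The thresholds are $d^{1/4}$ and $d^{1/3}$, and interaction does not change them.

Three limitations remain. The upper bounds assume an isotropic Gaussian design. The lower bounds assume $\gamma<1/10$, a constant that we have not optimized. Finally, pair mode is expensive. Its communication is polynomial in $d$ and $L$ for constant $\mu$, but grows to $\exp(d^{\eta+o(1)})$ when $\mu^2\asymp1/\log d$. List mode is always polynomial.

## A Detailed Algorithm and Parameter Settings

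**Table 2.** Parameters of Algorithm 1.

| Symbol | Setting | Role |
|---|---|---|
| $J$ | $\lceil d^{1+\xi}/N^2\rceil$ | size of $U$ |
| $w$ | $4\kappa\log d/(\gamma n)$ | veto rate |
| $R$ | $\lceil Le^{1/\gamma}d^{8\eta/\gamma}\rceil$ | slots per coordinate |
| $s$ | $1$ in list mode, $\lceil32\kappa/\gamma\rceil$ in pair mode | coordinates per lock |
| $h$ | $\lceil\gamma ns^2/4\rceil$ | load that closes a lock |
| $\mathbb F$ | smallest prime field of size at least $e^L\binom Js$ | arithmetic |

For large $d$ we have $s\le d^\xi\le J\le d$. There is one lock for each $s$-subset $T$ of $U$.

**Noise.** The negative binomial law $\mathrm{NB}(t,p)$ gives mass $\binom{z+t-1}{z}(1-p)^tp^z$ to each integer $z\ge0$. Its shape $t>0$ adds under independent sums. *Noise of level $(\Delta_0,\Delta_\infty)$* means an independent draw from $\mathrm{NB}(8L/(\gamma n),e^{-\omega})$, where $\omega=\epsilon/(L^2\Delta_\infty\sqrt{\Delta_0})$.

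**Loads.** In list mode, user $i$ draws noise $\nu_{ij}$ of level $(4\ell J/d+2L,\,1)$ for $j\in U$, and sets
$$\mathrm{load}_i(\{j\})=1-b_{ij}+\nu_{ij}.$$
In pair mode, put $\bar b_{ij}=\kappa b_{ij}-1$. The user draws noise $\nu_{ijj'}$ of level $(J^2,\kappa^2)$ once for each $(j,j')\in U^2$, and sets
$$\mathrm{load}_i(T)=\sum_{j,j'\in T}\big(\bar b_{ij}\bar b_{ij'}+\nu_{ijj'}\big)\ \ge\ \Big(\sum_{j\in T}\bar b_{ij}\Big)^2.$$
All loads are nonnegative integers.

**Encoding.** Let $z_i\in\mathbb F^{dR}$ be a row vector with independent uniform entries in the slots that user $i$ vetoes, and zeros elsewhere. The user splits it into uniformly random additive shares $z_i=\sum_Tz_{i,T}$. For each lock $T$, the user forms the $h\times(h+dR)$ matrix
$$Y_{i,T}=e_1\,(0_h,\ z_{i,T})+\sum_{l=1}^{\mathrm{load}_i(T)}\alpha_l\beta_l^\top.$$
Here $e_1$ is the first basis vector of $\mathbb F^h$, and the vectors $\alpha_l\in\mathbb F^h$ and $\beta_l\in\mathbb F^{h+dR}$ are fresh and uniform.

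**Summation.** Each matrix entry is split into uniform additive shares, which are sent to the shuffler with the entry's label. We use the following result of Ishai et al. (2006); see also Balle et al. (2020). With $O(\log(n|\mathbb F|/\tau))$ shares per user, the shuffled shares of any set of users are within total variation $\tau$ of a law that depends only on the number of those users and the sum of their values. We take $\tau$ to be $e^{-L}$ divided by the number of entries.

**Decoding.** The aggregator obtains $Y_T=\sum_iY_{i,T}$. It seeks $\psi_T\in\mathbb F^h$ with first entry $1$ such that the first $h$ entries of $\psi_T^\top Y_T$ vanish. If this fails for some $T$, it outputs $\emptyset$. Otherwise it sums the last $dR$ entries of $\psi_T^\top Y_T$ over $T$, and outputs the coordinates for which some slot equals zero.

## B Omitted Proofs in Section 4

### B.1 Auxiliary Lemmas

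For a random signed measure $\Xi$ on records, define
$$\mathrm{adv}(\Xi)=\sup_{|f|\le1}\mathbb E\Big|\int f\,d\Xi\Big|.$$
The first lemma is a version of the one-user estimate of Cheu and Ullman (2021).

**Lemma 1.** *Let $\mathsf K$ be a fixed Markov kernel whose values $\mathsf K_z$ are pairwise $(\epsilon,\delta)$-close, with $\epsilon\le1$. If $\Xi$ has total mass zero, then $\frac12\mathbb E\|\mathsf K\Xi\|\le\epsilon\,\mathrm{adv}(\Xi)+\delta\,\mathbb E\|\Xi\|$.*

*Proof.* Fix a record $z_0$. Take the density, with respect to $\mathsf K_{z_0}$, of the absolutely continuous part of $\mathsf K_z$, and let $g_z$ be this density clipped to $[e^{-\epsilon},e^\epsilon]$. Closeness in the two directions gives $\|\mathsf K_z-g_z\mathsf K_{z_0}\|\le2\delta$. Since $\Xi$ has mass zero,
$$\|\mathsf K\Xi\|\le\int\Big|\int(g_z(o)-1)\,\Xi(dz)\Big|\,\mathsf K_{z_0}(do)+2\delta\|\Xi\|.$$
Take expectations and use $|g_z-1|\le2\epsilon$. ∎

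Let $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP'_i$ be laws of the records. For $G\subseteq[n]$, let $P[G]$ be the product law that follows $P'$ on $G$ and $P$ elsewhere. Put
$$\Delta_G=d_{TV}\big(V^G(P[G]),\,V^G(P)\big).$$

**Lemma 2.** *Take an $(\epsilon,\delta,\gamma)$-robust protocol and disjoint sets $A,B$ of at least $\gamma n$ users each. If $P$ is fixed and $P'$ is random, then*
$$\mathbb E\,d_{TV}(\Pi(P'),\Pi(P))\le2\,\mathbb E(\Delta_A+\Delta_B)+2\epsilon\sum_{i\notin A\cup B}\mathrm{adv}(P'_i-P_i)+4n\delta.$$

*Proof.* Fix $P'$ and disjoint sets $H,G$. Let $\tau$ consist of $W$ and, for each round, the multiset sent by $H$ and the multiset sent by $H^c$. Either side can recompute its own messages and subtract them from the transcript. Hence $\tau$ is a function of $V^H$, and also a function of $V^{H^c}$.

A given $\tau$ occurs exactly when each side, fed the transcript specified by $\tau$, sends the multisets specified by $\tau$. For the side $H$, this event depends only on its own records and coins. Let $f(\tau)$ and $f'(\tau)$ be its probabilities under $P$ and $P'$.

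Fix any law for the records in $H^c$. The two laws of $V^H$ obtained by using $P$ or $P'$ on $H$ have densities $f(\tau)$ and $f'(\tau)$ with respect to a common measure. Their distance is therefore $\mathbb E\,\varphi(\tau)$, where
$$\varphi=(1-f'/f)_+\in[0,1]$$
and the expectation uses $P$ on $H$. The function $\varphi$ does not depend on the law in $H^c$. Consequently
$$d_{TV}\big(V^H(P[H\cup G]),V^H(P[G])\big)=\mathbb E_{P[G]}\varphi\le\mathbb E_P\varphi+d_{TV}\big(V^{H^c}(P[G]),V^{H^c}(P)\big),$$
and $\mathbb E_P\varphi=\Delta_H$. Since $V^{H\cup G}$ is a function of $V^H$, the triangle inequality gives
$$\Delta_{H\cup G}\le\Delta_H+d_{TV}\big(V^{H^c}(P[G]),V^{H^c}(P)\big)+d_{TV}\big(V^{H\cup G}(P[G]),V^{H\cup G}(P)\big).$$

Start from $H=A$, add the users outside $A\cup B$ one at a time, and finally add $B$. When $G=\{i\}$, both $H^c$ and $H\cup G$ contain $i$ and at least $\gamma n$ users. All other records follow the fixed law $P$. Lemma 1 therefore bounds the expectation of each of the last two terms by $\epsilon\,\mathrm{adv}(P'_i-P_i)+2\delta$. When $G=B$, each of the two terms is at most $\Delta_B$. The final quantity is $\Delta_{[n]}=d_{TV}(\Pi(P'),\Pi(P))$. ∎

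**Lemma 3.** *Let the columns $u_j$ of a record be independent under $Q$.*

1. *Let $\phi_j(u_j)$, $j\in T$, be centered, with $L_\alpha(Q)$ norms at most $b$, where $\alpha\in[1,2]$. If $v$ is uniform on $T$, then $\mathrm{adv}(\phi_vQ)\le2b|T|^{1/\alpha-1}$.*
2. *Let $g(u_j)$, $j\in T$, be centered, with second moments at most $b$. Let $\beta_j$ be i.i.d. and centered, with variance at most $t$. Let $\sigma$ be a bounded random variable, and put*
$$\Xi=\Big(\mathbb E_\sigma\prod_{j\in T}(1+\sigma\beta_jg(u_j))-1\Big)Q.$$
*Then $\mathrm{adv}(\Xi)^2\le\max_{l\ge1}(\mathbb E\sigma^l)^2(tb)^l$.*

*Proof.* For (1), fix $f$. For suitable signs, $\sum_j|\mathbb E f\phi_j|\le\mathbb E|\sum_j\pm\phi_j|$. For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\pm\phi_j|^\alpha\le2\sum_j\mathbb E|\phi_j|^\alpha$. The claim follows.

For (2), the functions $g_I=\prod_{j\in I}g(u_j)$ are orthogonal, with squared norms at most $b^{|I|}$. The monomials in $\beta$ are orthogonal too. Thus
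$$\mathbb E\Big(\int f\,d\Xi\Big)^2\le\sum_{\emptyset\ne I\subseteq T}(\mathbb E\sigma^{|I|})^2\,t^{|I|}\langle f,g_I\rangle^2.$$
Bessel's inequality finishes the proof. ∎

### B.2 Proof of Proposition 1

**Splitting the users.** Put each user who has a suitable core into a set $G$, independently with probability $2/3$. Give column $v$ the density $q_i$ if $i\in G$, and the density $q_i'$ if $i\notin G$. Here $q'_i=3\Lambda_i-2q_i$ for users with a suitable core, and $q_i'=\Lambda_i$ for the others. This leaves the law of the data unchanged. Also $0\le q'_i\le3\Lambda_i$, so
$$\|q'_i-1\|_\alpha\le4\|\Lambda_i\|_\alpha.\tag{1}$$

Give each $i\in G$ a multiplier $\sigma_i$. In cases (a) and (c), set $\sigma_i=1$. In case (b), independently set $\sigma_i=1$ with probability $1/3$ and $\sigma_i=-1/2$ otherwise, so that $\mathbb E\sigma_i=0$.

Both $G^c$ and $G^+=\{i\in G:\sigma_i=1\}$ have expected size at least $n/5>2\gamma n$. By Hoeffding's inequality, each has at least $2\lceil\gamma n\rceil$ members, except with probability $Ce^{-n/C}$. We condition on such a $G$, which is independent of $v$. In cases (a) and (c), partition $G$ into sets $A,B$ of size at least $\gamma n$. Write $g_i=q_i-1$.

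**Case (c).** Apply Lemma 2, with $P$ the law in which every column follows $\nu$, and $P'$ the data law given $v$. We have $\Delta_A,\Delta_B\le n\tau$. For $i\notin G$, Lemma 3(1) and (1) bound the advantage by $8\|\Lambda_i\|_2D^{-1/2}$. Under $P$ the output is independent of $v$, so it contains $v$ with probability at most $\ell/D$. This proves (c).

**Adding decoys in cases (a) and (b).** We define random coefficients $\beta_{ij}$, independently of $v$.

- In case (a), let $p=\frac12(MD)^{-1/2}$. Draw independent vectors $\lambda^A,\lambda^B\in[0,1]^D$ with i.i.d. entries. An entry is zero with probability $1-p$, and otherwise has density $1/(\pi\sqrt{x(1-x)})$. For $i\in A$, set $\beta_{ij}=(\lambda^A_j-p/2)/(1-p/2)$, and likewise for $B$. These coefficients are centered, lie in $[-p,1]$, and have variance at most $p$.
- In case (b), let $p=D^{-1/3}$. Draw one vector $\lambda$ of i.i.d. $\mathrm{Bernoulli}(p)$ entries, and set $\beta_{ij}=(\lambda_j-p)/(1-p)$ for all $i\in G$. These coefficients are centered, lie in $[-1,1]$, and have variance at most $2p$.

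In the *decoy experiment*, each column $j\ne v$ of each user $i\in G$ has density $1+\sigma_i\beta_{ij}g_i$, and nothing else changes. These are valid densities. In case (a), $-1\le g_i\le M$ and $pM\le1/2$. In case (b), $|g_i|\le1$.

Fix $v$ and average over the multipliers. The decoy experiment is then a random product law, indexed by $\beta$. Compare it with the original law by Lemma 2, taking the two distinguished sets inside $G^c$. Their $\Delta$ terms vanish. For $i\in G$, we have $\|g_i\|_2^2\le M$ in case (a) and $\|g_i\|_2^2\le1$ in case (b). Lemma 3(2) bounds the advantage by $\sqrt{pM}$ and $2p$, respectively.

Passing to the decoy experiment therefore changes $\mathbb P(v\in\hat S)$ by at most
$$2N(M/D)^{1/4}+4n\delta\ \text{ in case (a)},\qquad 4ND^{-1/3}+4n\delta\ \text{ in case (b)}.\tag{2}$$
It remains to bound this probability in the decoy experiment.

**Case (b).** Let $T=\{v\}\cup\{j\ne v:\lambda_j=1\}$. Given $T$, the index $v$ is uniform on $T$. Also $\mathbb E[1/|T|]\le1/(pD)$, because $|T|-1\sim\mathrm{Bin}(D-1,p)$.

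Condition on $T$ and the multipliers, and let $P'$ be the decoy law. Define $P$ by resetting column $v$ to density $1+\sigma_ig_i$ for $i\in G$, and to law $\nu$ for $i\notin G$. Under $P$, column $v$ is treated like every other column of $T$. So $P$ does not depend on $v$.

Users in $G^+$ have the same law under $P$ and $P'$. Apply Lemma 2 with both distinguished sets inside $G^+$. For $i\in G\setminus G^+$, the density ratio in column $v$ is $q_i/(1-g_i/2)\le4$. For $i\notin G$, use (1). By Lemma 3(1), every advantage is $O(\|\Lambda_i\|_2|T|^{-1/2})$. Hence
$$\mathbb P(v\in\hat S)\le\frac\ell{pD}+O\Big(\frac{N\bar\Lambda_2}{\sqrt{pD}}+n\delta+e^{-n/C}\Big).$$
With (2), this proves (b).

**Case (a).** Put $f_{i,x}=1+\frac{x-p/2}{1-p/2}\,g_i$ for $x\in[0,1]$. This density is affine in $x$, and $f_{i,1}=q_i$.

Condition on $\lambda^A,\lambda^B$. Under $P$, let *every* column $j$ of user $i\in A$ have density $f_{i,\lambda^A_j}$, and likewise for $B$. Let all columns of the other users follow $\nu$. Then $P$ does not depend on $v$.

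Apply Lemma 2 with the sets $A,B$, taking $P'$ to be the decoy law. For $i\notin G$, the advantage is at most $8\|\Lambda_i\|_\alpha D^{1/\alpha-1}$. Hence
$$\mathbb P(v\in\hat S)\le\ell/D+2\,\mathbb E(\Delta_A+\Delta_B)+16N\bar\Lambda_\alpha D^{1/\alpha-1}+4n\delta,\tag{3}$$
where the expectation now includes $\lambda^A$ and $\lambda^B$.

To bound $\mathbb E\Delta_A$, fix $\lambda^B$. Let $F(\lambda)$ be the law of $V^A$ under $P$ when $\lambda^A=\lambda$. It is a polynomial in $\lambda$ with signed measures as coefficients. Switching $A$ to $P'$ moves $\lambda_v$ to $1$, so
$$\Delta_A\le\frac12\int_0^1\|\partial_vF(\lambda_{-v},x)\|\,dx=\frac\pi p\,\mathbb E_{\lambda_v}\Big[\tfrac12\big\|\sqrt{\lambda_v(1-\lambda_v)}\,\partial_vF(\lambda)\big\|\Big].\tag{4}$$

Now fix $\lambda$ and let $T=\{j:\lambda_j>0\}$. Let $\mathsf K_i$ be the kernel from the record of user $i\in A$ to $V^A$, when the other records follow $P$. It satisfies the hypothesis of Lemma 1. By the product rule,
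$$\sqrt{\lambda_v(1-\lambda_v)}\,\partial_vF(\lambda)=\sum_{i\in A}\mathsf K_i(\phi_{iv}P_i),\qquad \phi_{ij}=\sqrt{\lambda_j(1-\lambda_j)}\,\frac{f_{i,1}-f_{i,0}}{f_{i,\lambda_j}}(u_j).$$
For $j\notin T$, we have $\phi_{ij}=0$. For $j\in T$, the fraction is centered under $P_i$ and lies in $[-1/(1-\lambda_j),\,1/\lambda_j]$. A centered variable in $[-x,y]$ has variance at most $xy$, so $\|\phi_{ij}\|_2\le1$.

For $v$ uniform on $[D]$, Lemma 3(1) gives $\mathrm{adv}(\phi_{iv}P_i)\le2\sqrt{|T|}/D$. Moreover $\mathbb E_v\|\phi_{iv}P_i\|\le|T|/D$. Average (4), apply Lemma 1, and use $\mathbb E|T|=pD$:
$$\mathbb E\Delta_A\le\frac{\pi n}p\Big(2\epsilon\sqrt{p/D}+\delta p\Big)=O\big(N(M/D)^{1/4}+n\delta\big).$$
The same bound holds for $B$. With (2) and (3), this proves (a). ∎

### B.3 Proof of Theorem 1

Let $v$ be a uniform element of $S$, and let $S_0=S\setminus\{v\}$. Condition on $S_0$, on the columns $X_{i,S_0}$, and on
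$$e_i=(y_i-\rho X_{i,S_0}\mathbf 1)/\sqrt{1+\rho^2}.$$
The $e_i$ are i.i.d. $\mathcal N(0,I_m)$, and $v$ remains uniform on the other $D=d-k+1\sim d$ indices. The remaining columns form an instance of Definition 3 with $\nu=\mathcal N(0,I_m)$. Column $v$ of user $i$ has law $\mathcal N(\varrho e_i,(1-\varrho^2)I_m)$, where $\varrho^2=\rho^2/(1+\rho^2)\le1/2$.

For $\alpha\in[1,2]$, a Gaussian integral gives
$$\mathbb E_{e_i}\int\Lambda_i^\alpha\,d\nu=\big[(1-\varrho^2)^{\alpha-1}(1-(\alpha-1)^2\varrho^2)\big]^{-m/2}\le e^{\alpha(\alpha-1)\mu^2/2}.\tag{5}$$
The inequality uses $-\log(1-t\varrho^2)\le t\log(1+\rho^2)\le t\rho^2$ for $t\in[0,1]$. In particular, $\mathbb E\bar\Lambda_\alpha\le e^{(\alpha-1)\mu^2/2}$.

In each case below, a user has a suitable core with probability at least $0.95$ over $e_i$. So the hypothesis of Proposition 1 holds with probability $1-o(1)$. We take $\ell=O(k)$.

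**Condition 1.** Fix $r'\in(r,1-4a)$ and $\alpha'\in(1,\min\{2,r'/r\})$. By (5),
$$\mathbb E\int\Lambda_i\,\mathbb I[\Lambda_i>d^{r'}]\,d\nu\le d^{(\alpha'-1)(\alpha'r-r')}\to0.$$
With probability $1-o(1)$, the function $\min\{\Lambda_i,d^{r'}\}$ therefore has integral at least $2/3$. Its normalization is a core bounded by $M=\frac32d^{r'}$, and $N(M/D)^{1/4}\to0$.

Next take $\alpha=1/(1-\sqrt a)\in(1,2)$. Since $r<(1-\sqrt a)^2$, we have $(\alpha-1)(1/\alpha-r)>a$. Therefore
$$N\,\mathbb E\bar\Lambda_\alpha\,D^{1/\alpha-1}\le d^{a-(\alpha-1)(1/\alpha-r)+o(1)}\to0.$$
Proposition 1(a) gives $\mathbb P(v\in\hat S)=o(1)$.

**Condition 2.** By (5), $\mathbb E\,\frac12\|\Lambda_i-1\|_1\le\frac12\sqrt{e^{\mu^2}-1}$. For small $c$, Markov's inequality shows that $\min\{\Lambda_i,1\}$ has integral at least $2/3$ with probability at least $0.95$. Its normalization is a core bounded by $3/2$. We have $N=o(D^{1/3})$ and $k=o(D^{2/3})$, so Proposition 1(b) gives $\mathbb P(v\in\hat S)=o(1)$.

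**Condition 3.** The formula for the Gaussian density gives
$$\log\Lambda_i(u)\ge-2\rho|\langle u,e_i\rangle|-\rho^2\|u\|_2^2-\rho^2\|e_i\|_2^2.$$
With probability at least $0.95$, we have $\|e_i\|_2^2\le20m$. For such $e_i$, outside a set of $\nu$-measure $O(d^{-2})$,
$$|\langle u,e_i\rangle|\le\sqrt{80m\log d}\quad\text{and}\quad\|u\|_2^2\le2m+6\log d.$$
There $\log\Lambda_i\ge-O(\mu\sqrt{\log d}+\mu^2\log d)\ge\log(3/4)$, provided that $c$ is small. The normalized indicator of $\{\Lambda_i\ge3/4\}$ is thus a core with $\tau=O(d^{-2})$. Since $a<1/2$ and $n\le d$, Proposition 1(c) gives $\mathbb P(v\in\hat S)=o(1)$.

In all three cases, $\mathbb E|\hat S\cap S|=k\,\mathbb P(v\in\hat S)=o(k)$.

For estimation, fix $t\in(0,1)$ and let $\hat S$ index the $k+\lceil k/t^2\rceil$ largest entries of $|\hat\theta|$. If some entry outside $\hat S$ exceeds $t\rho$, then at least $k/t^2$ entries outside $S$ do, and the squared error is at least $k\rho^2$. Otherwise the squared error is at least $(1-t)^2\rho^2|S\setminus\hat S|$. By Markov's inequality, it is at least $(1-t)^3k\rho^2$ with probability $1-o(1)$. Since $t$ is arbitrary, the theorem follows. ∎

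## C Omitted Proofs in Section 5

Call a quantity *negligible* if it is at most $(dm)^{O(1)}e^{-L}$. When $C_0$ is large, such a quantity is $o(\delta)$. A subscript $H$ denotes a sum over the users in $H$.

### C.1 Auxiliary Lemmas

**Lemma 4.** *Let every user add noise of level $(\Delta_0,\Delta_\infty)$ to each entry of an integer vector, where $\Delta_0,\Delta_\infty\ge1$. Let $|H|\ge\gamma n$. Suppose that one vector changes in at most $\Delta_0$ entries, by at most $\Delta_\infty$ each. Then the two laws of the noisy sum over $H$ are $(\epsilon/8,(\Delta_0+1)e^{-L})$-close. In each entry, the total noise of all users is $O(L^3\Delta_\infty\sqrt{\Delta_0}/\epsilon)$, except with probability $e^{-L}$.*

*Proof.* In each entry, the noise of $H$ is a variable $Z\sim\mathrm{NB}(8L,e^{-\omega})$ plus independent noise, which is post-processing. We can write $Z=\sum_{l=1}^{8L}\lfloor E_l/\omega\rfloor$, where the $E_l$ are independent standard exponentials.

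A Chernoff bound gives $Z\ge4L/\omega-8L$, except with probability $e^{-L}$. In that case $Z-\Delta_\infty\ge8L/(3\omega)$. For $z\ge8L/(3\omega)$,
$$\log\frac{\mathbb P(Z=z)}{\mathbb P(Z=z-1)}=-\omega+\log\Big(1+\frac{8L-1}z\Big)\in[-\omega,2\omega].$$
Each changed entry is therefore $(2\omega\Delta_\infty,e^{-L})$-close. Advanced composition (Dwork and Roth, 2014) gives the privacy parameter
$$O\big(\omega\Delta_\infty\sqrt{\Delta_0L}+\omega^2\Delta_\infty^2\Delta_0\big)\le\epsilon/8,$$
with the stated additive term. The total noise has shape $8L/\gamma$, so the upper Chernoff bound gives the last claim. ∎

**Lemma 5.** *Fix $U$, the loads, and the vectors $z_i$.*

1. *The law of $(Y_{H,T})_T$ depends only on $(\mathrm{load}_H(T))_T$ and $z_H$.*
2. *If $\mathrm{load}_H(T)\ge h$ for some $T$, this law is within distance $2/|\mathbb F|$ of the law with the same loads and $z_H=0$.*
3. *If every total load is below $h$, the decoder recovers $\sum_iz_i$, except with probability $3\binom Js/|\mathbb F|$.*

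*Proof.* The vectors $z_{H,T}$ form a uniform additive sharing of $z_H$. If lock $T$ has load $l$ from $H$, then
$$Y_{H,T}=e_1(0_h,z_{H,T})+\mathbf A\mathbf B,$$
where $\mathbf A\in\mathbb F^{h\times l}$ and $\mathbf B\in\mathbb F^{l\times(h+dR)}$ are uniform and independent across locks. This proves (1).

A uniform matrix has full rank except with probability at most $2/|\mathbb F|$. If $l\ge h$ and $\mathbf A$ has rank $h$, then $\mathbf A\mathbf B$ is uniform. So $Y_{H,T}$ is uniform and independent of all the shares. The shares in the other locks are jointly uniform, whatever the value of $z_H$. This proves (2).

For (3), take $H=[n]$ and $l<h$. Let $\mathbf B_1$ consist of the first $h$ columns of $\mathbf B$. It has rank $l$, except with probability $2/|\mathbb F|$. In that case $\psi^\top\mathbf A\mathbf B_1=0$ is equivalent to $\psi^\top\mathbf A=0$.

The column space of $\mathbf A$ is a proper subspace, and by symmetry it contains $e_1$ with probability at most $1/|\mathbb F|$. If it does not, a suitable $\psi_T$ exists. Every such vector satisfies $\psi_T^\top Y_T=(0_h,\sum_iz_{i,T})$. A union bound over the locks finishes the proof. ∎

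### C.2 Proof of Proposition 2

**Privacy.** Fix $H$ with $|H|\ge\gamma n$, and two datasets that differ at one user of $H$. By secure summation, it suffices up to negligible error to compare the two laws of $(U,(Y_{H,T})_T)$.

*Step 1: the loads are private.* In pair mode, the loads of $H$ are functions of the noisy sum of the matrices $(\bar b_{ij}\bar b_{ij'})_{j,j'\in U}$. Such a matrix changes in at most $J^2$ entries, by at most $\kappa^2$ each.

In list mode, each of the two differing vectors has at most $2\ell J/d+L$ zeros in $U$, except with probability $e^{-L}$ over $U$. This is a Chernoff bound for sampling without replacement.

In both modes, Lemma 4 shows that the two laws of $(U,\mathrm{load}_H)$ are $(\epsilon/8,\text{negligible})$-close.

Now put $c_j=\sum_{i\in H}b_{ij}$, and call $j$ *exposed* if $c_j\le\gamma n/(2\kappa)$. Let $K=8(s+L)d/J$. We distinguish two cases.

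*Step 2: both datasets have more than $K$ exposed coordinates.* For each dataset, the expected number of exposed coordinates in $U$ exceeds $8(s+L)$. So $U$ contains a set $T$ of $s$ exposed coordinates, except with probability $e^{-L}$.

In list mode, $\mathrm{load}_H(T)\ge|H|-\gamma n/2\ge\gamma n/4$. In pair mode, $\sum_{i\in H}\bar b_{ij}\le-|H|/2$ for each $j\in T$, so Cauchy–Schwarz gives
$$\mathrm{load}_H(T)\ge\frac1{|H|}\Big(\sum_{i\in H}\sum_{j\in T}\bar b_{ij}\Big)^2\ge\frac{\gamma ns^2}4.$$
In both modes the load is an integer, and hence at least $h$. By Lemma 5(2), each view is within negligible distance of the same post-processing of $(U,\mathrm{load}_H)$. Privacy follows from Step 1.

*Step 3: one dataset has at most $K$ exposed coordinates.* For that dataset, a slot of coordinate $j$ receives no veto from $H$ with probability
$$p_j=\exp\big(-wc_j-|H|/(\gamma n)\big)\le1/e.$$
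Slots are independent. An unexposed coordinate has $p_j\le d^{-2}$, so $\sum_jp_j\le K+1$. For the other dataset, $p'_j\in[e^{-w}p_j,e^wp_j]$.

Consider the log-likelihood ratio of the indicator that a slot is unvetoed, in either direction. Its magnitude is at most $w$ when the slot is unvetoed, and $O(wp_j)$ otherwise. Its second moment is therefore $O(w^2p_j)$. Its mean is at most the $\chi^2$-divergence between the two Bernoulli laws, which is also $O(w^2p_j)$.

Put $Q=R(K+1)$. By Bernstein's inequality, the total privacy loss is
$$O\big(w^2Q+w\sqrt{QL}+wL\big),$$
except with probability $e^{-L}$. Our parameters satisfy $K\le N^2d^{\eta-\xi+o(1)}$, and thus
$$w^2Q/\epsilon^2\le d^{3\eta+8\eta/\gamma-\xi+o(1)}\le d^{-\xi/12+o(1)}.$$
The loss is therefore at most $\epsilon/8$.

The vector $z_H$ is a post-processing of these indicators: it is zero in the unvetoed slots and uniform in the others. Given the dataset, it is independent of $(U,\mathrm{load}_H)$. Composition with Step 1, followed by Lemma 5(1), shows that the views are $(\epsilon/4,\text{negligible})$-close.

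**Accuracy.** The set $U$ meets $S$ with probability at most $kJ/d\le2d^\xi N^{-c_0}=o(1)$. Assume that it does not.

By Lemma 4, the total noise in every entry is $o(n)$, except with negligible probability. Indeed, in list mode it is $O(L^3(Nd^{-\xi}+\sqrt L)/\epsilon)$. In pair mode it is $O(L^3\kappa^2J/\epsilon)$, and $J\le2Nd^{-2\xi}$.

In list mode, a Chernoff bound shows that all total loads are at most $\gamma n/8+o(n)<h$.

In pair mode, $\sum_i\bar b_{ij}\bar b_{ij'}$ has mean $n(\kappa-1)$ if $j=j'$, and mean zero otherwise. By Hoeffding's inequality, all deviations are at most $\kappa^2\sqrt{nL}=o(n)$. All total loads are then at most
$$ns\kappa+o(ns^2)\le\gamma ns^2/32+o(ns^2)<h.$$
By Lemma 5(3), the aggregator recovers $\sum_iz_i$. The probability that some vetoed slot sums to zero is negligible.

Since $n/\kappa\ge d^{\Omega(1)}$, Chernoff bounds give two further facts, for all coordinates simultaneously, with probability $1-o(1)$.

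- If $j\notin S$, then $\sum_ib_{ij}\ge n/(2\kappa)$. Each slot of $j$ is then unvetoed with probability at most $d^{-2/\gamma}$. Since $dR\,d^{-2/\gamma}\to0$, no such coordinate is output.
- If $\mathbb P(b_{ij}=1)\le\eta/\kappa$, then $\sum_ib_{ij}\le2\eta n/\kappa$. Each slot of $j$ is then unvetoed with probability at least $e^{-1/\gamma}d^{-8\eta/\gamma}\ge L/R$. So $j$ is output, except with probability $e^{-L}$. ∎

### C.3 Proof of Theorem 2

Drop the user index, and define the score $Z_j=\langle X_j,y\rangle/\|y\|_2$, where $X_j$ is column $j$. Set $Z_j=0$ if $y=0$. The scores outside $\mathrm{supp}(\theta)$ are i.i.d. standard normals. In general,
$$Z_j\overset d=\varrho\chi+\sqrt{1-\varrho^2}\,G,\qquad\varrho=\frac{\theta_j}{\sqrt{1+\|\theta\|_2^2}},\tag{6}$$
where $\chi^2\sim\chi^2_m$ and $G\sim\mathcal N(0,1)$ are independent.

Call $j$ *strong* if $m\theta_j^2\ge\mu^2$. For such $j$, we have $|\varrho|\sqrt m\ge\mu/\sqrt2$. We use the Chernoff bound $\mathbb P(\chi\le\sqrt m/2)\le e^{-0.3m}$. In each case below, we first choose $\xi$ small and then choose $C$ large.

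**Case 1.** Take $\kappa=\lfloor d^\eta\rfloor$, and define $t$ by $\bar\Phi(t)=1/\kappa$. Then $t\sim\sqrt{2\eta\log d}$. Run pair mode with $b_j=\mathbb I[Z_j<-t]$.

Suppose that $\varrho>0$, and put $u=(t+\varrho\chi)/\sqrt{1-\varrho^2}$. Then $u^2\ge t^2+t^2\varrho^2+2t\varrho\chi$. Since $\bar\Phi(u)e^{u^2/2}$ is decreasing,
$$\frac{\mathbb P(Z_j<-t)}{\bar\Phi(t)}\le e^{-t^2\varrho^2/2}\,\mathbb Ee^{-t\varrho\chi}\le e^{-t\varrho\sqrt m/2}+e^{-t^2\varrho^2/2-0.3m}\le2e^{-t\varrho\sqrt m/2}.$$
The last step is the AM–GM inequality. For strong $j$ and large $C$, the right side is at most $\eta$.

By Proposition 2, the output contains every strong positive coordinate and lies in the support. Run an independent copy in parallel with $-Z_j$ in place of $Z_j$, and take the union. If $\mu$ is constant, the same calculation works with constant $\kappa$, which gives polynomially many locks.

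**Cases 2 and 3.** Each user forms the list $\{j:|Z_j|\ge t\}$, and sets $b_j=1$ outside it. A list longer than
$$\ell=2k+2de^{-t^2/2}+L\tag{7}$$
is replaced by the empty list. Under the model, this has probability at most $e^{-L}$.

If a strong coordinate exists, then $m\ge\mu^2$. For $\mu\ge3t$, equation (6) shows that a strong coordinate is missing from the list with probability at most
$$e^{-0.3\mu^2}+\bar\Phi(\mu/3-t)+e^{-L}.$$
In case 2, choose the constant $t$ with $2\bar\Phi(t)=\gamma/16$. In case 3, choose $t=\sqrt{2\log d}$. In both cases $\ell\le N^4d^{-3\xi}$ for small $\xi$, and the probability above is at most $\eta$ for large $C$. Proposition 2 applies in list mode.

**Case 4.** We may assume that $r<1$. Each user spends $m'=\lceil\sqrt{mk\log d}\rceil=o(m)$ samples on a pilot estimate $\tilde\theta$. The pilot is the Lasso restricted to its $k$ largest entries, with the columns randomly permuted so that the procedure is symmetric.

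For a standard Gaussian design with $m'\gg k\log d$, this estimate has error $O(\sqrt{k\log d/m'})=o(1)$ with probability $1-o(1)$ (Bickel et al., 2009; Raskutti et al., 2010). By symmetry, a given coordinate outside $\mathrm{supp}(\theta)$ lies in $\mathrm{supp}(\tilde\theta)$ with probability at most $k/(d-k)$.

On the remaining samples, the user computes scores from the residual $y-X\tilde\theta$. The list is
$$\mathrm{supp}(\tilde\theta)\cup\{j:|Z_j|\ge t\},\qquad t=\sqrt{2r'\log d},$$
with the same length limit (7).

Given the pilot, (6) holds with $\theta-\tilde\theta$ and $m-m'$ in place of $\theta$ and $m$. Suppose that the pilot is accurate and misses a strong coordinate. For that coordinate, $\varrho=o(1)$, and $|\varrho|\chi\ge(1-o(1))\mu$ with probability $1-o(1)$. A strong coordinate is therefore listed with probability $1-o(1)$ if $r'<r$, and with probability at least $d^{-(1-\sqrt r)^2-o(1)}$ if $r'=1$.

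If $r>1-4a$, choose $r'\in(1-4a,r)$. Then $\ell=d^{1-r'+o(1)}\le N^4d^{-3\xi}$ for small $\xi$, and list mode applies.

Otherwise $r>(1-\sqrt a)^2$, so $(1-\sqrt r)^2<a$. Choose $r'=1$, which gives $\ell=d^{o(1)}$. Each user adds noise of level $(2\ell,1)$ to the indicator vector of its list, and sends that many copies of each coordinate. Lemma 4 gives privacy.

A coordinate outside the support is listed with probability at most $d^{-1+o(1)}$, and $n\le d$. With probability $1-o(1)$, all such coordinates have noisy count at most $d^{o(1)}/\epsilon$. For small $\xi$, all strong coordinates have count at least $d^{2\xi}/\epsilon$. Thresholding the counts at $d^\xi/\epsilon$ finishes the proof. ∎

### C.4 Proof of Theorem 3

The first round is the protocol of Theorem 2. If $|\hat S|>k$, the users stop. Otherwise, user $i$ computes $x_{ij}=\langle X_{i,j},y_i\rangle/m$ for each $j\in\hat S$.

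Each $x_{ij}$ is an average of $m$ sub-exponential variables with mean $\theta_j$. Let $\tau=CL/\sqrt m$. By Bernstein's inequality, except with negligible probability,
$$|x_{ij}-\theta_j|\le\tau\quad\text{and}\quad\Big|\frac1n\sum_ix_{ij}-\theta_j\Big|\le\frac\tau{\sqrt n}\qquad\text{for all }i\in[n],\ j\in[d].$$

For each $j\in\hat S$ and each grid point $g\in\tau\mathbb Z\cap[-1,1]$, user $i$ forms the pair
$$\mathbb I[|x_{ij}-g|\le2\tau]\cdot\big(n,\ \lfloor n(x_{ij}-g)/\tau\rfloor\big).$$
The users add noise of level $(20k,4n)$ to every entry. They sum these vectors securely, modulo a prime large enough to avoid wraparound when the noise bound of Lemma 4 holds.

Each user's vector has at most $10k$ nonzero entries before noise. By Lemma 4, this round is $(\epsilon/8,\text{negligible})$-private for every announced $\hat S$. Composition with the first round proves privacy.

Except with negligible probability, the noise in every entry lies in $[0,nE]$, where $E=O(L^3\sqrt k/\epsilon)=o(n)$. For each $j\in\hat S$, the aggregator selects the grid point $g$ with the largest first entry. Let $B$ be the corresponding second entry. The aggregator outputs $\hat\theta_j=g+\tau B/n^2$, and zero outside $\hat S$.

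Some grid point is within $\tau$ of $\theta_j$, and all $n$ users contribute to it. So at least $n-E>0$ users contribute to the selected point $g$. It follows that $|g-\theta_j|\le3\tau$, and $|x_{ij}-g|\le4\tau$ for all $i$.

The missing users, the rounding and the noise together change the empirical mean by $O(E\tau/n)$. Hence
$$|\hat\theta_j-\theta_j|=O\Big(\frac L{\sqrt{nm}}+\frac{L^4\sqrt k}{n\sqrt m\,\epsilon}\Big)\qquad\text{for }j\in\hat S.$$
Sum the squares over $\hat S$. By Theorem 2, every coordinate outside $\hat S$ has $m\theta_j^2<\mu^2$. ∎

## D Additional Results

### D.1 Comparison with Pan-Privacy

A pan-private algorithm reads the records in order, updates an internal state, and computes its output from the final state. We use only that its state after any single step is $(\epsilon,\delta)$-differentially private.

**Proposition 3.** *Under Assumptions 1 and 2, the conclusions of Theorem 1 hold for every pan-private algorithm whenever $\mu^2\le2r\log d$ for a fixed $r<1/2-a$.*

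*Proof.* We follow the hybrid argument of Cheu and Ullman (2021). Condition as in Appendix B.3. In hybrid $i$, all columns of the first $i$ users follow $\nu$, and the other users have their true law.

Hybrids $i-1$ and $i$ differ only at record $i$. The kernel from that record to the state after step $i$ is private and does not depend on $v$. Given $v$, the rest of the computation is the same in both hybrids. By Lemmas 1 and 3(1), the expected distance between their outputs is $O(\epsilon\|\Lambda_i\|_2D^{-1/2}+\delta)$.

By (5), the expected sum over $i$ is $O(Nd^{r-1/2}+n\delta)=o(1)$. In hybrid $n$, the output is independent of $v$. We conclude as in Appendix B.3. ∎

The pan-private squared error is thus $\Omega(\min\{1,k\log d/m\})$ for every $a<1/2$. Neither of the two new thresholds exists in that model.

### D.2 Noiseless Boolean Selection

Let each user hold a uniform element of $\{x\in\{0,1\}^d:x_v=1\}$, where $v$ is uniform on $[d]$. This is the hard distribution of Asi et al. (2026).

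**Corollary 2.** *Let Assumption 2 hold with $k=m=1$. If $a>1/3$, a non-interactive robust protocol with polynomial communication finds $v$ with probability $1-o(1)$. If $a<1/3$, every robust protocol, with any number of rounds, finds $v$ with probability $o(1)$.*

*Proof.* For the upper bound, apply Proposition 2 in pair mode with $\kappa=2$ and $b_{ij}=1-x_{ij}$. For the lower bound, apply Proposition 1(b) with $q_i=\Lambda_i=2\,\mathbb I[u=1]$ and $\ell=1$. ∎
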